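\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eo}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathop{\bf KL\/}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Cov}{\mathrm{Cov}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Beyond the Mean-Field Approximation:\\ Description Length, Plateaus, and Jumps}
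\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a variational family must be before it can improve on the mean-field approximation for a spin glass. For the Sherrington--Kirkpatrick model on $n$ spins, at any temperature, no family described by $o(n^2)$ bits beats product distributions by more than $o(n)$. This is the first step of a staircase. For every mixed $p$-spin model of finite order, the best free energy per spin attainable with $b$ bits is asymptotically constant over the whole range $n^k\ll b\ll n^{k+1}$, and Markov random fields of order $k$ attain it. If the model has interactions of order $k+1$, the value jumps at $b=\Theta(n^{k+1})$. At high temperature we compute the heights of all the steps.

Jain, Koehler and Mossel stated that their mean-field bound is tight, up to logarithms, for every nontrivial family closed under conditioning and products. We give a counterexample: antiferromagnets approximate every Ising model to within $\log(n+1)$ in KL divergence. Our lower bound recovers their conclusion from a hypothesis on size alone. Its main ingredient is a pinning lemma for moment tensors of every order.
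\end{abstract}

\section{Introduction}

A \emph{Markov random field of order $r$} gives each $x\in\{\pm1\}^n$ the probability
\[ P(x)=\frac1Z\exp(J(x)), \]
where $J$ is a polynomial of degree at most $r$. An \emph{Ising model} is the case $J(x)=x^TJx$, with $J$ a symmetric matrix with zero diagonal. The \emph{free energy} $\F:=\log Z$ is hard to compute, but every distribution $Q$ on the cube certifies a lower bound for it, namely
\begin{equation}\label{eq:gibbs}
\F(Q):=\E_Q[J]+H(Q)=\F-\KL(Q\|P).
\end{equation}
Here $H$ is the Shannon entropy in nats. A variational method fixes a family $\cQ$ of distributions and, on input $J$, aims for
\[ \F_{\cQ}:=\sup_{Q\in\cQ}\F(Q). \]
The family of product distributions gives the \emph{mean-field approximation} $\F^*$.

Jain, Koehler and Mossel \cite{JKM} proved that $\F-\F^*=O(n^{2/3}\|J\|_F^{2/3})$ for Ising models, up to a logarithmic factor that was later removed \cite{JKR}. They also considered whether a richer family could do better in the worst case. Many richer families are in use, among them mixtures, sparse graphical models and neural networks. In this paper we ask what can be gained from an arbitrary family, and at what cost.

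\subsection{The limits of variational families: structural results}

Theorem 1.2 of \cite{JKM} proposes a general obstruction. It concerns families that are closed under conditioning on a spin and under products, and that omit at least one Ising model. It asserts that every such family has error $\Omega(n^{2/3}\|J\|_F^{2/3})$ along some sequence of Ising models. We first observe that these hypotheses are not enough.

\begin{theorem}\label{thm:anti}
Let $\mathcal A_n$ be the closure of the set of distributions proportional to $\exp(x^TWx+h^Tx)$ with $h\in\R^n$ and all $W_{ij}\le0$. These families are closed under conditioning and products, and $\mathcal A_2$ omits every Ising model with $J_{12}>0$. Nevertheless, for an absolute constant $C$ and every Ising model,
\[ \min_{Q\in\mathcal A_n}\KL(Q\|P)\le \min\{1,\,C\|J\|_F^{2/3}\}\,\log(n+1). \]
\end{theorem}

The tightness of the bound of \cite{JKM} for product distributions is unaffected; see Remark~\ref{rem:gap}. Note that $\mathcal A_n$ has $\Theta(n^2)$ parameters. Our main results show that the size of a family is an obstruction in itself, whatever the structure of the family.

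\begin{defn}
A family $\cQ$ has \emph{size at most $b$} (bits) if there is a set of at most $2^b$ distributions such that every member of $\cQ$ is within total variation distance $1/n$ of one of them.
\end{defn}

Let $\cM_1$ be the family of product distributions. For $k\ge2$, let $\cM_k$ consist of the distributions proportional to $e^f$, where $\deg f\le k$ and $|f|\le n^2$ on the cube. The family $\cM_k$ has size $O(n^k\log n)$. We write $\F_k:=\F_{\cM_k}$, so that $\F_1=\F^*$.

Our hard instances are the mixed $p$-spin models. Fix $r\ge2$ and $\beta_1,\dots,\beta_r\ge0$ with $\beta_r>0$, and let
\begin{equation}\label{eq:model}
J(x)=\sum_{d=1}^r \beta_d\, n^{-(d-1)/2}\langle g_d,x^{\otimes d}\rangle,\qquad x\in\R^n,
\end{equation}
where the tensors $g_d\in(\R^n)^{\otimes d}$ have independent standard Gaussian entries. The model is \emph{pure} if only $\beta_r$ is nonzero. The pure model with $r=2$ is the Sherrington--Kirkpatrick (SK) model. The best performance possible with $b$ bits is
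\[ V_n(b):=\frac1n\sup\{\E\F_{\cQ}:\ \cQ\text{ has size at most }b\}. \]
The family may depend on $n$ and the $\beta_d$, but not on the $g_d$. The member of the family is chosen after seeing $J$, with unlimited computation.

Our main theorem says that increasing the size from order $n^k$ to $o(n^{k+1})$ gains nothing to leading order.

\begin{theorem}[Plateaus]\label{thm:plateau}
Fix a model \eqref{eq:model} and $1\le k\le r$. For every $\epsilon>0$ there are $\alpha>0$ and $A<\infty$ such that, for all large $n$,
\[ \frac{\E\F_k}{n}-\epsilon\ \le\ V_n(An^k)\ \le\ V_n(\alpha n^{k+1})\ \le\ \frac{\E\F_k}{n}+\epsilon. \]
\end{theorem}

There is no assumption on the temperature. The next theorem shows that the plateau ends exactly at the scale $n^{k+1}$.

\begin{theorem}[Jumps]\label{thm:jump}
Let $1\le k<r$. Suppose either that $\beta_{k+1}>0$, or that the model is pure and $\beta_r$ is sufficiently large in terms of $r$. Then there is $c>0$ such that for every $\alpha\in(0,1]$ and all large $n$,
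\[ V_n(\alpha n^{k+1})\ge \frac{\E\F_k}{n}+c\alpha. \]
\end{theorem}

\begin{corollary}\label{cor:KL}
Fix a model \eqref{eq:model} and $1\le k<r$, and let $\cQ_n$ be any families of size $o(n^{k+1})$. With probability tending to $1$,
\[ \inf_{Q\in\cQ_n}\KL(Q\|P)\ \ge\ \inf_{Q\in\cM_k}\KL(Q\|P)-o(n)\ \ge\ cn, \]
where $c>0$ depends only on the model.
\end{corollary}

At high temperature the staircase is explicit.

\begin{theorem}\label{thm:high}
For every $r$ there is $\beta_*>0$ such that if $\beta_1=0$ and $\max_d\beta_d\le\beta_*$, then for $1\le k\le r$,
\[ \frac{\E\F_k}{n}\to\log2+\frac12\sum_{d\le k}\beta_d^2
\qquad\text{and}\qquad \frac{\E[\F-\F_k]}{n}\to\frac12\sum_{d>k}\beta_d^2. \]
\end{theorem}

For Ising models, the upper bound on the first plateau also has a short proof, which gives a rate at every coupling strength.

\begin{proposition}\label{prop:ising}
Let $J$ be an Ising model with independent $N(0,\sigma^2)$ entries above the diagonal. If $|\cQ|\le2^b$, then $\E\F_{\cQ}\le\E\F^*+8(n^2\sigma^2b)^{1/3}$.
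\end{proposition}

Since $\|J\|_F\approx n\sigma$, the last term is the bound $n^{2/3}\|J\|_F^{2/3}$ multiplied by $O((b/n^2)^{1/3})$.

\begin{remark}
These results concern what a family can express. We do not claim that $\F_k$ can be computed efficiently, and we give no formula for it at low temperature. Methods that build $J$ into the definition of the family, for instance by running a Markov chain for $P$, are not covered.
\end{remark}

\subsection{Examples}

\begin{example}[The SK model]
Here $\|J\|_F^2=\Theta(n)$ with high probability. By Corollary~\ref{cor:KL}, every family of size $o(n^2)$ has error $\Omega(n)=\Omega(n^{2/3}\|J\|_F^{2/3})$. This is the conclusion sought in \cite{JKM}. Moreover, the error is at least $1-o(1)$ times that of the mean-field approximation itself.
\end{example}

\begin{example}[Neural networks and sparse models]
Suppose that a family has $p$ real parameters of magnitude $n^{O(1)}$, and that its unnormalized log-probabilities are $n^{O(1)}$-Lipschitz in the parameters, for the $\ell_\infty$ norm. Rounding the parameters shows that it has size $O(p\log n)$. This covers Boltzmann machines with hidden units, and autoregressive networks \cite{WWZ} of bounded depth and polynomial width with Lipschitz activations and logistic outputs. It also extends to Ising models with $p\ge n$ edges whose graph is chosen after seeing $J$, since the graph takes $O(p\log n)$ bits to specify. If $p=o(n^2/\log n)$, none of these improves on mean field for the SK model to leading order.
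\end{example}

\begin{example}[The pure $r$-spin model]
At high temperature, no family of size $o(n^r)$ beats the uniform distribution by more than $o(n)$, so there is a single jump. At low temperature there are $r-1$ jumps, at sizes $n^2,n^3,\dots,n^r$, although only $\beta_r$ is nonzero.
\end{example}

\subsection{Comparison with previous work}

The error of the mean-field approximation has been bounded from above in \cite{BM,JKM,JKR,Eldan,Augeri}. The use of the SK model as an extremal example in this subject is due to Jain, Koehler and Risteski \cite{JKR}, who applied it to correlation rounding. Limitations of richer families are usually derived from their structure. Jaakkola and Jordan \cite{JJ} showed that a mixture of $M$ product distributions gains at most $\log M$. Recent bounds for variational autoencoders \cite{BWV} and autoregressive models \cite{LBRL} rest on the amount of information that can cross a bottleneck in the architecture.

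The closest results that we know of concern quantum ground states. Anschuetz, Chen, Kiani and King \cite{ACKK} bound the size of any good ansatz for the SYK model by a union bound, using the fact that the energy of every fixed state has small variance. Al-Ghattas, Gamarnik and Kiani \cite{AGK} use covering numbers to show that various classes of states have no leading-order advantage over product states for quantum spin glasses. The case $k=1$ of our lower bound is a classical counterpart of these results at positive temperature. We are not aware of an earlier result that identifies an optimal family at any higher level, or that exhibits the higher plateaus.

We borrow two main ideas. The first is that revealing a little information about a sample makes its coordinates nearly independent. This is the pinning lemma \cite{Montanari,RT}, which we use in the Gaussian form developed by Eldan \cite{Eldan} and by El Alaoui and Montanari \cite{EM}. Its standard higher-order version (see \cite{JKR}) controls the average dependence within a small set of coordinates. We need instead a decomposition of the entire moment tensor. The second idea is that a free energy restricted to nearly orthogonal samples around a point $m$ concentrates uniformly in $m$. It comes from the generalized TAP theory of Subag \cite{Subag} and of Chen, Panchenko and Subag \cite{CPS}. Our intermediate optimization problem is a truncated version of their functional.

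\subsection{Outline of the techniques}

For a fixed $Q$, the energy $\E_Q[J]$ can have standard deviation of order $\sqrt n$. A direct union bound therefore handles only families of size $o(n)$.

To go further, we write $Q$ as a mixture of posterior distributions, at a small cost in entropy, and expand $J$ around the mean of each posterior. The term of degree $j$ pairs a Gaussian tensor with the $j$th central moment tensor. Our pinning lemma (Lemma~\ref{lem:pin}) splits this moment tensor into three parts. Two of them contribute little, uniformly over all $Q$. The third has Euclidean norm $O(\sqrt n)$, so its contribution has variance $O(n^{2-j})$. Making this contribution of order $n$ takes $\exp(\Omega(n^j))$ candidates. Hence a family of size $o(n^{k+1})$ benefits only from the Taylor polynomial of degree $k$.

We then maximize the truncated objective under a convex constraint on second moments. By Lagrange duality, the maximizer is a Markov random field of order $k$ when $k\ge2$. It is independent of the discarded Taylor terms, and the constraint forces these terms to average out. A random code then compresses the maximizers to $O(n^k)$ bits. For the jumps, we use Sudakov's inequality to show that any distribution of linear entropy can profit from a noisy copy of the next Taylor term.

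\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $r$ and the $\beta_d$, and $n$ is large in terms of all other parameters. The symbol $\E$ without a subscript averages over the Gaussian disorder. With $\xi(s):=\sum_d\beta_d^2s^d$, we have $\E[J(x)J(y)]=n\xi(\langle x,y\rangle/n)$.

Call $Z$ \emph{$\sigma$-subgaussian} if $\E e^{tZ}\le e^{t^2\sigma^2/2}$ for all real $t$. We use three standard facts \cite{BLM,Vershynin}.
\begin{itemize}
\item[(G1)] A $\sigma$-Lipschitz function of a standard Gaussian vector is $\sigma$-subgaussian after centering. This applies to a supremum of affine functions, each with standard deviation at most $\sigma$.
\item[(G2)] If $Z_1,\dots,Z_N$ are $\sigma$-subgaussian, with any dependence, then $\E\max_i|Z_i|\le\sigma\sqrt{2\log(2N)}$.
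\item[(G3)] (Sudakov) If $Z_1,\dots,Z_N$ are centered and jointly Gaussian, and $\E(Z_i-Z_j)^2\ge a^2$ for $i\ne j$, then $\E\max_iZ_i\ge c\,a\sqrt{\log N}$ with $c$ absolute.
\end{itemize}

Fano's inequality, applied to an optimal coupling, gives
\begin{equation}\label{eq:TV}
|\F(Q)-\F(Q')|\le d_{\rm TV}(Q,Q')\Big(2\max_{x\in\{\pm1\}^n}|J(x)|+n\Big)+\log2.
\end{equation}
To check that $\cM_k$ has size $O(n^k\log n)$, round the Fourier coefficients of $f$ (or the means, if $k=1$) to multiples of $n^{-k-2}$.

\begin{defn}
An \emph{atom} of order $d$ is a tensor $\bigotimes_{B\in\pi}U_B$, where $\pi$ is a partition of $[d]$ and $U_B$ is a tensor in the indices belonging to $B$, with $\|U_B\|\le\sqrt n$. A block $B$ is \emph{large} if $|B|\ge2$.
\end{defn}

Let $\Gamma$ be the maximum of $\beta_dn^{-(d-1)/2}|\langle g_d,T\rangle|$ over all $d\le r$ and all atoms $T$ of order $d$. Let $\Gamma'$ be the same maximum over atoms with at least two large blocks, and $0$ if there are none.

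\begin{lemma}\label{lem:width}
We have $\E\Gamma^2\le Cn^2$ and $\E\Gamma'\le C\sqrt n$.
\end{lemma}
\begin{proof}
Fix a partition of $[d]$ into $p$ blocks, the largest of size $l$. The supremum of a $p$-linear form over unit vectors is at most twice its maximum over $1/(2p)$-nets. The product of these nets has at most $\exp(Cn^l)$ elements. By (G2), this partition contributes at most $Cn^{(p+l-d+1)/2}$ in expectation. We always have $d\ge l+p-1$, and $d\ge l+p$ if two blocks are large. Finally, $\Gamma$ has variance at most $Cn$ by (G1).
\end{proof}

Write the Taylor expansion of $J$ at $m$ as
\[ J(m+v)=\sum_{j=0}^rJ_j^m(v),\qquad J_j^m(v)=\langle D_j^m,v^{\otimes j}\rangle,\qquad D_j^m:=\nabla^jJ(m)/j!. \]

\begin{lemma}\label{lem:taylor}
Let $0\le j\le r$.
\begin{itemize}
\item[(a)] If $\|m\|\le\sqrt n$ and $T$ is an atom of order $j$, then $|\langle D_j^m,T\rangle|\le C\Gamma$. If $T$ has two large blocks, then $|\langle D_j^m,T\rangle|\le C\Gamma'$.
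\item[(b)] For fixed $m$ with $\|m\|\le\sqrt n$ and any fixed tensor $T$, the variable $\langle D_j^m,T\rangle$ is linear in the disorder, with standard deviation at most $Cn^{(1-j)/2}\|T\|$.
\item[(c)] On the set $\|m\|,\|v\|\le2\sqrt n$, the map $(m,v)\mapsto J_j^m(v)$ is bounded by $C\Gamma$ and is $C\Gamma/\sqrt n$-Lipschitz.
\end{itemize}
\end{lemma}
\begin{proof}
The quantity $\langle D_j^m,T\rangle$ is a linear combination, with total weight at most $C$, of terms $\beta_dn^{-(d-1)/2}\langle g_d,T'\rangle$, where $T'$ is $T\otimes m^{\otimes(d-j)}$ with its indices permuted. This gives (a) and (b). For (c), use multilinearity and the definition of $\Gamma$ for the partition into singletons.
\end{proof}

\section{Proof of the main structural result}\label{sec:main}

In this section we prove the last inequality of Theorem~\ref{thm:plateau}. The first one is proved in Section~\ref{sec:code}.

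\subsection{A pinning lemma for moment tensors}

Let $X\sim Q$, and observe $Y_t=tX+B_t$, where $B$ is an independent standard Brownian motion in $\R^n$. We write $\Eo$ for expectation in this experiment, which does not involve $J$. Let $Q_t$ be the law of $X$ given $(Y_s)_{s\le t}$, let $\Eo_t$ be the conditional expectation given the same observations, and put $m_t=\Eo_tX$. All random times below are independent of $(X,B)$ and are included in the conditioning.

Given the observations up to time $t$, the process $(Y_{t+s}-Y_t)_{s\ge0}$ is the same experiment started from $Q_t$. Since $Q_t$ depends only on $Y_t$, the capacity bound for the Gaussian channel \cite{CT} gives
\begin{equation}\label{eq:info}
H(Q)-\Eo H(Q_t)=I(X;Y_t)\le tn/2.
\end{equation}
Let $U=U(X)$ be tensor-valued with $\|U\|\le\sqrt n$. The function $\phi(t)=\Eo\|\Eo_tU\|^2$ takes values in $[0,n]$. If $\tau$ is uniform on $[0,\epsilon]$, orthogonality of martingale increments gives
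\begin{equation}\label{eq:stable}
\Eo\|\Eo_{\tau+s}U-\Eo_\tau U\|^2=\frac1\epsilon\int_0^\epsilon(\phi(t+s)-\phi(t))\,dt\le\frac{sn}{\epsilon}.
\end{equation}

For $K\ge1$, let $\|\cdot\|_{(K)}$ be the norm on tensors of a given order whose unit ball is the convex hull of
\[ \{T: T\text{ an atom}\}\ \cup\ \{KT: T\text{ an atom all of whose blocks are large}\}. \]
This norm is invariant under permutations of the indices and nonincreasing in $K$. Directly from the definition, for a tensor $W$ of positive order and vectors $v_i$,
\begin{equation}\label{eq:N1}
\|W\otimes v_1\otimes\dots\otimes v_p\|_{(K)}\le\frac{\|W\|}{\sqrt n}\prod_{i=1}^p\frac{\|v_i\|}{\sqrt n}.
\end{equation}
If $W$ has order at least two and $\|W\|\le\sqrt n$, then also
\begin{equation}\label{eq:N2}
\|W\|_{(K)}\le1/K\qquad\text{and}\qquad\|W\otimes T\|_{(K)}\le\|T\|_{(K)}.
\end{equation}

\begin{lemma}\label{lem:pin}
For every integer $a\ge0$ and all $\epsilon,\delta>0$, there is $K=K(a,\epsilon,\delta)$ with the following property. Let $n$ and $Q$ be arbitrary, and let $U=U(X)$ be a tensor of any positive order with $\|U\|\le\sqrt n$. If $\tau$ is uniform on $[0,\epsilon]$, then
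\[ \Eo\,\Big\|\Eo_\tau\big[(U-\Eo_\tau U)\otimes(X-m_\tau)^{\otimes a}\big]\Big\|_{(K)}\le\delta. \]
In particular, taking $U=X$, we have $\Eo\|\Eo_\tau(X-m_\tau)^{\otimes(a+1)}\|_{(K)}\le\delta$.
\end{lemma}

\begin{proof}
We use induction on $a$. For $a=0$ the tensor vanishes, so let $a\ge1$.

Recall the Hermite tensors $\He_p(z)=\Eo_G(z+iG)^{\otimes p}$, where $G$ is a standard Gaussian vector. Expanding the tensor power gives
\begin{equation}\label{eq:hermite}
\He_a(w+z)=\sum_{S\subseteq[a]}\He_{|S|}(z)\otimes w^{\otimes(a-|S|)},
\end{equation}
where the first factor occupies the positions in $S$. If $Z$ is a standard Gaussian vector and $p\ge1$, then $\langle T,\He_p(Z)\rangle$ has mean zero and variance at most $p!\|T\|^2$. By duality, $\|\Eo[f(Z)\He_p(Z)]\|^2\le p!\,\Eo f(Z)^2$ for scalar $f$. Summing over coordinates, we get for tensor-valued $f$ that
\begin{equation}\label{eq:bessel}
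\|\Eo[f(Z)\otimes\He_p(Z)]\|^2\le p!\,\Eo\|f(Z)\|^2.
\end{equation}

\emph{Step 1: observe for a further time $t$.} Fix $t>0$ with $2^a\sqrt{t/\epsilon}=\delta/2$. Put
\[ v=X-m_\tau,\qquad Z=\frac{B_{\tau+t}-B_\tau}{\sqrt t},\qquad \Delta=\Eo_{\tau+t}U-\Eo_\tau U. \]
Then $\|v\|,\|\Delta\|\le2\sqrt n$, and $Z$ is independent of $X$ and of the observations up to time $\tau$. The vector
\[ y=\sqrt t\,v+Z=(Y_{\tau+t}-Y_\tau-tm_\tau)/\sqrt t \]
is known at time $\tau+t$. By \eqref{eq:hermite}, averaging $t^{-a/2}\He_a(y)$ over $Z$ gives $v^{\otimes a}$. Therefore
\begin{align*}
\Eo_\tau[(U-\Eo_\tau U)\otimes v^{\otimes a}]
&=t^{-a/2}\,\Eo_\tau[(U-\Eo_\tau U)\otimes\He_a(y)]\\
&=t^{-a/2}\,\Eo_\tau[\Delta\otimes\He_a(y)]\\
&=\sum_{S\subseteq[a]}t^{-|S|/2}\,\Eo_\tau\big[\Delta\otimes\He_{|S|}(Z)\otimes v^{\otimes(a-|S|)}\big].
\end{align*}
By \eqref{eq:N1} and \eqref{eq:stable}, the term $S=\emptyset$ has expected norm at most $2^a\sqrt{t/\epsilon}=\delta/2$, for every $K$.

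For $|S|=p\ge1$, define
\[ W(x)=\frac{1}{2\sqrt{p!}}\,\Eo_\tau[\Delta\otimes\He_p(Z)\mid X=x]. \]
The function $W(\cdot)$ is determined at time $\tau$. Its values have order at least two, and $\|W(x)\|\le\sqrt n$ by \eqref{eq:bessel}. Up to a permutation of indices, the term indexed by $S$ is $2\sqrt{p!}\,t^{-p/2}\,\Eo_\tau[W(X)\otimes v^{\otimes b}]$, with $b=a-p<a$. Since $t$ is fixed, it suffices to show that for every $\delta'>0$,
\begin{equation}\label{eq:goal}
\Eo\big\|\Eo_\tau[W\otimes v^{\otimes b}]\big\|_{(K)}\le3\delta'
\end{equation}
once $K$ is large in terms of $a,\epsilon,\delta'$.

\emph{Step 2: restart the experiment.} If $b=0$, then \eqref{eq:goal} follows from \eqref{eq:N2}. Otherwise choose $\epsilon'>0$ with $b2^b\sqrt{\epsilon'/\epsilon}=\delta'$. Let $\tau'-\tau$ be uniform on $[0,\epsilon']$, independently of everything else, and put $u=X-m_{\tau'}$. We have
\[ W\otimes v^{\otimes b}=W\otimes(v^{\otimes b}-u^{\otimes b})+(W-\Eo_{\tau'}W)\otimes u^{\otimes b}+(\Eo_{\tau'}W)\otimes u^{\otimes b}. \]
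Telescope the first term and apply \eqref{eq:N1} to it. Apply \eqref{eq:N2} to the third term. By the tower property and Jensen's inequality, the left side of \eqref{eq:goal} is at most
\[ b2^b\,\frac{\Eo\|m_{\tau'}-m_\tau\|}{\sqrt n}
+\Eo\big\|\Eo_{\tau'}[(W-\Eo_{\tau'}W)\otimes u^{\otimes b}]\big\|_{(K)}
+\Eo\big\|\Eo_{\tau'}u^{\otimes b}\big\|_{(K)}. \]
The first summand is at most $\delta'$ by \eqref{eq:stable}. For the other two, condition on the observations up to time $\tau$ and apply the induction hypothesis to $Q_\tau$. They are each at most $\delta'$, provided that $K\ge K(b,\epsilon',\delta')$ and $K\ge K(b-1,\epsilon',\delta')$. None of these choices depends on $n$, $Q$ or $U$.
\end{proof}

\subsection{Small families use only the Taylor polynomial}

Fix $1\le k\le r$. For a distribution $Q$ with mean $m$, define
\[ \F^{\le k}(Q):=H(Q)+J(m)+\sum_{j=2}^k\E_Q[J_j^m(X-m)]. \]
The omitted linear term has expectation zero, so $\F^{\le r}(Q)=\F(Q)$.

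\begin{lemma}\label{lem:trunc}
Let $\eta\in(0,1/2]$ and let $\tau$ be uniform on $[0,\eta]$. There is $\alpha=\alpha(\eta)>0$ such that for large $n$, every family with $\log_2|\cQ|\le\alpha n^{k+1}$ satisfies
\[ \E\max_{Q\in\cQ}\big[\F(Q)-\Eo\F^{\le k}(Q_\tau)\big]\le C\eta n. \]
Moreover, $\Eo\|\Cov(Q_\tau)\|\le\eta^2n$ for every $Q$.
\end{lemma}
\begin{proof}
Put $S_j=\Eo_\tau(X-m_\tau)^{\otimes j}$. By Lemma~\ref{lem:pin} there is $K=K(r,\eta)$ such that $\lambda_j:=\|S_j\|_{(K)}$ satisfies $\Eo\lambda_j\le\eta^2$ for $2\le j\le r$. For $n\ge K^2$ we have $\|S_2\|\le n\lambda_2$, which proves the last claim.

By \eqref{eq:info},
\[ \F(Q)\le\frac{\eta n}2+\Eo\F(Q_\tau)=\frac{\eta n}2+\Eo\F^{\le k}(Q_\tau)+\sum_{j>k}\Eo\langle D_j^{m_\tau},S_j\rangle. \]
An atom all of whose blocks are large has either one block or at least two large blocks. We can therefore write
\[ S_j=\lambda_j(T_1+KT_2+KT_3), \]
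where $T_1$ is a convex combination of atoms, $T_2$ is zero or a convex combination of atoms with two large blocks, and $\|T_3\|\le\sqrt n$. Choose the decomposition measurably as a function of $S_j$, for instance by minimizing $\sum_i\|T_i\|^2$. It does not depend on $J$. Lemma~\ref{lem:taylor}(a) gives
\[ \Eo\langle D_j^{m_\tau},S_j\rangle\le C\eta^2\Gamma+CK\Gamma'+KZ_{Q,j},\qquad Z_{Q,j}:=\Eo\big[\lambda_j\langle D_j^{m_\tau},T_3\rangle\big]. \]
The variable $Z_{Q,j}$ is linear in the disorder. By Lemma~\ref{lem:taylor}(b) and Minkowski's inequality, its standard deviation is at most $Cn^{1-j/2}\le Cn^{(1-k)/2}$. Thus (G2) gives $\E\max_{Q\in\cQ}|Z_{Q,j}|\le C\sqrt\alpha\,n$ for large $n$. Take $\alpha=(\eta/K)^2$ and apply Lemma~\ref{lem:width}.
\end{proof}

\subsection{An intermediate optimization problem}

For $m\in[-1,1]^n$, let $\Pi_m$ be the orthogonal projection onto $m^\perp$, and set
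\[ G_j^m(x):=J_j^m(\Pi_mx)\quad(2\le j\le r),\qquad G_{r+1}^m:=0. \]
Let $q=\|m\|^2/n$. For $v,w\perp m$ we have $\E[J(m+sv)J(m+tw)]=n\xi(q+st\langle v,w\rangle/n)$. Comparing coefficients in $s$ and $t$ shows that, for fixed $m$, the processes $G_2^m,\dots,G_r^m$ are \emph{independent}, and that
\begin{equation}\label{eq:cov}
\E[G_j^m(x)G_j^m(y)]=n\,\xi_j(m)\Big(\frac{\langle\Pi_mx,\Pi_my\rangle}{n}\Big)^j,\qquad \xi_j(m):=\frac{\xi^{(j)}(q)}{j!}\in[\beta_j^2,C].
\end{equation}
Define
\[ \Sigma_m(Q):=\E_Q[(X-m)(X-m)^T],\qquad \cC_m(\eta):=\{Q:\|\Sigma_m(Q)\|\le\eta n\}. \]
The set $\cC_m(\eta)$ is compact and convex. For large $n$ it contains the product distribution with mean $m$, for which $\|\Sigma_m\|\le\sqrt n$.

\begin{lemma}\label{lem:band}
Let $Q\in\cC_m(\eta)$. Then:
\begin{itemize}
\item[(a)] $\|\E_QX-m\|\le\sqrt{\eta n}$ and $\E_Q\|X-m-\Pi_mX\|\le\sqrt{\eta n}$;
\item[(b)] $\big|\E_QJ-J(m)-\sum_{j=2}^r\E_QG_j^m\big|\le C\sqrt\eta\,\Gamma$;
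\item[(c)] for fixed $m$ and $Q$, each $\E_QG_j^m$ has standard deviation at most $C\eta\sqrt n$.
\end{itemize}
\end{lemma}
\begin{proof}
For every unit vector $e$ we have $\E_Q\langle X-m,e\rangle^2\le\eta n$. Since $X-m-\Pi_mX$ is the component of $X-m$ along $m$, this gives (a).

For (b), write $J(X)=\sum_jJ_j^m(X-m)$ and replace $X-m$ by $\Pi_mX$, using (a) and Lemma~\ref{lem:taylor}(c). The linear term then has expectation $J_1^m(\Pi_m(\E_QX-m))$, which is at most $C\sqrt\eta\,\Gamma$ in absolute value.

For (c), let $X,X'$ be independent samples from $Q$, and put $R=\langle\Pi_mX,\Pi_mX'\rangle/n$. Then $|R|\le1$, and the mean of $R^2$ is $\|\Pi_m\Sigma_m(Q)\Pi_m\|^2/n^2\le\eta^2$. Now apply \eqref{eq:cov}, using $j\ge2$.
\end{proof}

For $\eta\in(0,1/2]$ and $\rho\in[0,1/2]$, the intermediate problem is
\begin{equation}\label{eq:Theta}
\Theta_{\eta,\rho}(m):=\max_{Q\in\cC_m(\eta)}\Big[H(Q)+\sum_{j=2}^k\E_QG_j^m+\rho\,\E_QG_{k+1}^m\Big].
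\end{equation}
Let $\theta_{\eta,\rho}(m):=\E\Theta_{\eta,\rho}(m)$. In this section we need only $\rho=0$.

Fix a grid $\cN_\eta\subset[-1,1]^n$ with at most $(4/\eta)^n$ points that comes within $\ell_\infty$ distance $\eta/2$ of every point of $[-1,1]^n$. Put
\[ \Psi(\eta):=\E\max_{m\in\cN_\eta}[J(m)+\theta_{\eta,0}(m)]. \]
Since $\log|\cN_\eta|\le4n/\eta$, Lemma~\ref{lem:band}(c), (G1) and (G2) give
\begin{equation}\label{eq:unif}
\E\max_{m\in\cN_\eta}|\Theta_{\eta,0}(m)-\theta_{\eta,0}(m)|\le C\sqrt\eta\,n.
\end{equation}

\begin{lemma}\label{lem:upper}
With $\alpha=\alpha(\eta)$ as in Lemma~\ref{lem:trunc}, we have $nV_n(\alpha n^{k+1})\le\Psi(\eta)+C\sqrt\eta\,n$.
\end{lemma}
\begin{proof}
By \eqref{eq:TV} it suffices to treat finite families with $\log_2|\cQ|\le\alpha n^{k+1}$. Let
\[ \Phi=\max_{m\in\cN_\eta}[J(m)+\Theta_{\eta,0}(m)]. \]
Suppose that $Q'$ has mean $m'$ and $\|\Cov(Q')\|\le\eta n/2$. Choose $m\in\cN_\eta$ with $\|m-m'\|\le\eta\sqrt n/2$. Then $\Sigma_m(Q')=\Cov(Q')+(m'-m)(m'-m)^T$, so $Q'\in\cC_m(\eta)$. By Lemmas~\ref{lem:taylor}(c) and~\ref{lem:band}(a), replacing $(m',X-m')$ by $(m,\Pi_mX)$ in the definition of $\F^{\le k}(Q')$ changes it by at most $C\sqrt\eta\,\Gamma$. Hence
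\[ \F^{\le k}(Q')\le\Phi+C\sqrt\eta\,\Gamma. \]
By Lemma~\ref{lem:trunc} and Markov's inequality, this applies to $Q'=Q_\tau$ except with probability $2\eta$. In all cases $\F^{\le k}(Q_\tau)-\Phi\le n+C\Gamma$. So for every $Q$,
\[ \Eo\F^{\le k}(Q_\tau)\le\Phi+C\sqrt\eta\,(\Gamma+n). \]
The claim follows from Lemma~\ref{lem:trunc} and \eqref{eq:unif}.
\end{proof}

Let $\nu_m$ be the maximizer in \eqref{eq:Theta} for $\rho=0$. It is unique because entropy is strictly concave, and it is a function of $G_2^m,\dots,G_k^m$ alone.

\begin{lemma}\label{lem:mrf}
We have $\Psi(\eta)\le\E\F_k+C\sqrt\eta\,n$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:band}(b),
\[ \F(\nu_m)\ge J(m)+\Theta_{\eta,0}(m)+\sum_{j>k}\E_{\nu_m}G_j^m-C\sqrt\eta\,\Gamma. \]
Fix $m$ and condition on $\nu_m$. By independence and Lemma~\ref{lem:band}(c), the sum over $j>k$ is a centered Gaussian with standard deviation at most $C\eta\sqrt n$. It is therefore $C\eta\sqrt n$-subgaussian unconditionally. Now (G2) and \eqref{eq:unif} give
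\begin{equation}\label{eq:numax}
\E\max_{m\in\cN_\eta}\F(\nu_m)\ge\Psi(\eta)-C\sqrt\eta\,n.
\end{equation}

Suppose that $k\ge2$, and put $f=\sum_{j=2}^kG_j^m$. The product distribution with mean $m$ satisfies the constraint strictly. By Lagrange duality there is $\lambda\ge0$ such that $\nu_m$ maximizes
\[ H(Q)+\E_Qf-\lambda\big(\|\Sigma_m(Q)\|^2-\eta^2n^2\big) \]
over all distributions, and the maximum is $\Theta_{\eta,0}(m)$. Evaluating at that product distribution shows that $\lambda\le C(\Gamma+n)/(\eta n)^2$. The maximizer has full support, since entropy has infinite slope at the boundary of the simplex. The first-order conditions then read
\[ \nu_m(x)\propto\exp\big(f(x)-2\lambda(x-m)^T\Sigma_m(\nu_m)(x-m)\big). \]
The exponent has degree at most $k$ and is bounded by $C(\Gamma+n)/\eta$. So all the $\nu_m$ lie in $\cM_k$ when $\Gamma\le n^{3/2}$ and $n$ is large. On the complementary event we lose at most
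\[ \E[(n+C\Gamma)\mathbf 1_{\Gamma>n^{3/2}}]\le C\,\E\Gamma^2/n^{3/2}=O(\sqrt n). \]

If $k=1$, then $\nu_m$ is deterministic. Replace it by the product distribution with the same marginals. This does not decrease the entropy, and by Lemma~\ref{lem:band}(a) the new distribution has $\|\Sigma_m\|\le\sqrt n+\eta n\le2\eta n$. The proof of \eqref{eq:numax} applies to it, with a different constant.
\end{proof}

Taking $\eta$ small in Lemmas~\ref{lem:upper} and~\ref{lem:mrf} proves the last inequality of Theorem~\ref{thm:plateau}.

\section{Matching families of optimal size}\label{sec:code}

We now show that the value of the intermediate problem is attained by a small family. The argument is the random covering method of rate-distortion theory \cite{CT}.

\begin{lemma}\label{lem:code}
For every $\eta\in(0,1/2]$ there is $A=A(\eta)$ such that the following holds for large $n$. If $\rho\in[0,1/2]$ and $\cN\subset[-1,1]^n$ is a nonempty deterministic set with $\log|\cN|\le4n/\eta$, then
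\[ nV_n(An^k+3\rho^2n^{k+1})\ge\E\max_{m\in\cN}[J(m)+\theta_{\eta,\rho}(m)]-C\sqrt\eta\,n. \]
\end{lemma}
\begin{proof}
Fix $m\in\cN$. The variables $G_j^m(x)$ span a Gaussian space of dimension $N_j\le n^j$. Choosing orthonormal bases, write $G_j^m(x)=\langle\gamma_j,\varphi_j(x)\rangle$, where $\gamma=(\gamma_2,\dots,\gamma_r)$ is a standard Gaussian vector and the $\varphi_j$ are deterministic. Set $\rho_j=1-\eta$ for $j\le k$, $\rho_{k+1}=\rho$, and $\rho_j=0$ for $j>k+1$. For a vector $w$ of the same shape as $\gamma$, let $Q_{m,w}$ maximize
\[ H(Q)+\sum_j\rho_j\langle w_j,\E_Q\varphi_j\rangle \]
over $\cC_m(\eta)$, and let $M(w)$ be the maximum. Call $w$ \emph{good for $m$} if
\begin{equation}\label{eq:good}
H(Q_{m,w})+\sum_{j=2}^r\E_{Q_{m,w}}G_j^m\ge\theta_{\eta,\rho}(m)-C_0\sqrt\eta\,n.
\end{equation}

\emph{A correlated $w$ is good.} Let $w_j=\rho_j\gamma_j+(1-\rho_j^2)^{1/2}z_j$, with $z$ an independent standard Gaussian vector. Then $w$ is standard Gaussian, and $\gamma_j=\rho_jw_j+(1-\rho_j^2)^{1/2}z_j'$ with $z'$ standard Gaussian and independent of $w$. By Lemma~\ref{lem:band}(c), the left side of \eqref{eq:good} is $M(w)$ plus a term which, given $w$, is a centered Gaussian with standard deviation at most $C\eta\sqrt n$. Also, $M(w)$ is $C\eta\sqrt n$-Lipschitz. Its mean is at least $\theta_{\eta,\rho}(m)-C\eta n$, because $|G_j^m|\le C\Gamma$. Put $u=10n/\eta$. If the constant $C_0$ is large enough, then $w$ is good except with probability $2e^{-u}$.

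\emph{Change of measure.} Let $\Lambda$ be the density of the law of $w$ given $\gamma$, relative to the standard Gaussian law. A single coordinate with correlation $s$ contributes
\[ -\tfrac12\log(1-s^2)+\tfrac12(w-z)(w+z) \]
to $\log\Lambda$. The last term is distributed as $s$ times a product of two independent standard Gaussians. So this coordinate contributes a factor $(1-s^2)^{-1/4}(1-s^2/4)^{-1/2}\le(1-s^2)^{-1/2}$ to $\E\Lambda^{1/2}$. Hence $\E\Lambda^{1/2}\le e^I$, where
\[ I:=\sum_j\frac{N_j}2\log\frac1{1-\rho_j^2}\le Cn^k\log(1/\eta)+\rho^2n^{k+1}. \]
With $\Lambda_0=e^{2I+2u}$, it follows that $\Pr(\Lambda>\Lambda_0)\le e^{-u}$.

By Markov's inequality, for all $\gamma$ outside a set of probability $6e^{-u}$, the correlated $w$ is good and has $\Lambda\le\Lambda_0$ with conditional probability at least $1/2$. For such $\gamma$, an \emph{independent} standard Gaussian $w$ is good with probability at least $1/(2\Lambda_0)$.

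\emph{The family.} For each $m\in\cN$, draw $\lceil2u\Lambda_0\rceil$ standard Gaussian vectors $w$, independently of each other and of $J$. Let $\cQ$ consist of all the resulting $Q_{m,w}$. Then $\log_2|\cQ|\le A(\eta)n^k+3\rho^2n^{k+1}$. Every $m$ receives a good $w$, except with probability $7e^{-u}|\cN|\le7e^{-n}$. When this happens, Lemma~\ref{lem:band}(b) gives
\[ \F_{\cQ}\ge\max_{m\in\cN}[J(m)+\theta_{\eta,\rho}(m)]-C\sqrt\eta\,(n+\Gamma). \]
Both sides are always $O(n+\Gamma)$ in absolute value, so the exceptional event contributes $o(1)$ to the expectation. Finally, fix a realization of $\cQ$ for which $\E\F_{\cQ}$ is at least its average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plateau}]
The last inequality was proved in Section~\ref{sec:main}, and the middle one holds by monotonicity. For the first, note that $\cM_k$ has size $o(n^{k+1})$. Lemma~\ref{lem:upper}, followed by Lemma~\ref{lem:code} with $\rho=0$, gives
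\[ \E\F_k\le\Psi(\eta)+C\sqrt\eta\,n\le nV_n(A(\eta)n^k)+C\sqrt\eta\,n. \]
Take $\eta$ small.
\end{proof}

\section{The jumps: proof of Theorem~\ref{thm:jump}}

We must show that a positive $\rho$ in \eqref{eq:Theta} gains order $\rho^2n$. Tilting a distribution by $G_{k+1}^m$ might violate the second-moment constraint. To avoid this, we tilt tuples of nearly orthogonal samples, as in \cite{Subag,CPS}.

\begin{lemma}\label{lem:boost}
For every $s\in(0,1)$ there is $c_s>0$ such that the following holds for $L$ large in terms of $s$, and $n$ large in terms of $s$ and $L$. Let $k<r$, let $m$ satisfy $\xi_{k+1}(m)\ge s$, and let $\nu\in\cC_m(L^{-3})$ be a fixed distribution with $H(\nu)\ge sn$. Then for every fixed $f:\{\pm1\}^n\to\R$ and $\rho\in(0,1/2]$,
\begin{multline*}
\E\max_{Q\in\cC_m(5/\sqrt L)}\big[H(Q)+\E_Qf+\rho\,\E_QG_{k+1}^m\big]\\
\ge H(\nu)+\E_\nu f+c_s\rho^2n-\frac{4(\|f\|_\infty+n)}{\sqrt L}.
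\end{multline*}
\end{lemma}
\begin{proof}
Put $j=k+1$. For a tuple $\mathbf x=(x_1,\dots,x_L)$ of points of the cube, write
\[ u_l=\frac{x_l-m}{\sqrt n},\qquad v_l=\frac{\Pi_mx_l}{\sqrt n},\qquad G(\mathbf x)=\sum_{l=1}^LG_j^m(x_l). \]
Thus $\|u_l\|\le2$ and $\|v_l\|\le1$.

\emph{Step 1: a large set of tuples.} Let $\mathcal O$ be the set of tuples in the support of $\nu^{\otimes L}$ such that
\begin{gather}
\sum_{l\ne l'}\big(\langle u_l,u_{l'}\rangle^2+\langle v_l,v_{l'}\rangle^2\big)\le L^{-3},\label{eq:O1}\\
\frac1L\sum_lf(x_l)\ge\E_\nu f-\frac{3\|f\|_\infty}{\sqrt L},\qquad
\frac1L\sum_l\log\frac1{\nu(x_l)}\ge H(\nu)-\frac{3n}{\sqrt L}.\label{eq:O2}
\end{gather}
Under $\nu^{\otimes L}$, the sum in \eqref{eq:O1} has mean at most $2L^{-4}$, so \eqref{eq:O1} fails with probability at most $2/L$. For $X\sim\nu$, the variable $\log(1/\nu(X))$ exceeds $n\log2+t$ with probability at most $e^{-t}$, so its variance is at most $n^2$. By Chebyshev's inequality, each condition in \eqref{eq:O2} fails with probability at most $1/9$. Hence $\nu^{\otimes L}(\mathcal O)\ge1/2$. The last condition bounds the mass of each tuple, and so
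\begin{equation}\label{eq:Osize}
\log|\mathcal O|\ge LH(\nu)-3n\sqrt L-1\ge\tfrac34snL.
\end{equation}

Let $\mu$ be any distribution on $\mathcal O$, and let $Q$ be the average of its $L$ marginals. Subadditivity and concavity of entropy give $H(Q)\ge H(\mu)/L$. By \eqref{eq:O1}, every tuple in $\mathcal O$ has $\|L^{-1}\sum_lu_lu_l^T\|\le5/\sqrt L$, so $Q\in\cC_m(5/\sqrt L)$. Taking $\mu\propto e^{\rho G}$ shows that the maximum in the lemma is at least
\begin{equation}\label{eq:tuple}
\E_\nu f-\frac{3\|f\|_\infty}{\sqrt L}+\frac1L\log\sum_{\mathbf x\in\mathcal O}e^{\rho G(\mathbf x)}.
\end{equation}

\emph{Step 2: most pairs of tuples are far apart.} Fix $\mathbf y\in\mathcal O$. Let $E=\mathrm{span}(m,y_1,\dots,y_L)$, and let $z_l$ be the projection of $x_l/\sqrt n$ onto $E^\perp$. This is also the projection of $v_l$. Let $\kappa=\kappa(s)>0$ be small, and say that $\mathbf x$ is \emph{far from} $\mathbf y$ if $\sum_l\|z_l\|^2\ge\kappa^2L$. By \eqref{eq:cov},
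\[ \E(G(\mathbf x)-G(\mathbf y))^2=n\,\xi_j(m)\,\Big\|\sum_lv_l^{\otimes j}-\sum_l(\Pi_my_l/\sqrt n)^{\otimes j}\Big\|^2. \]
Projecting the first index onto $E^\perp$ removes the second sum. For $\mathbf x\in\mathcal O$, the squared norm is therefore at least
\[ \Big\|\sum_lz_l\otimes v_l^{\otimes(j-1)}\Big\|^2\ge\sum_l\|z_l\|^{2j}-\sum_{l\ne l'}|\langle v_l,v_{l'}\rangle|\ge\sum_l\|z_l\|^{2j}-1, \]
where we used $j\ge2$ and \eqref{eq:O1}. If $\mathbf x$ is far from $\mathbf y$ and $L$ is large, Jensen's inequality gives
\begin{equation}\label{eq:far}
\E(G(\mathbf x)-G(\mathbf y))^2\ge s\kappa^{2j}nL/2.
\end{equation}

A tuple that is not far from $\mathbf y$ lies within distance $\kappa\sqrt{nL}$ of the subspace $E^L\subset\R^{nL}$, which has dimension at most $L(L+1)$. Such tuples are covered by $(3/\kappa)^{L(L+1)}$ Euclidean balls of radius $2\kappa\sqrt{nL}$. Two tuples in one ball differ in at most $4\kappa^2nL$ coordinates. For small $\kappa$ and large $n$, there are thus at most $e^{snL/4}$ tuples that are not far from $\mathbf y$. By \eqref{eq:Osize}, they form at most an $e^{-snL/2}$ fraction of $\mathcal O$.

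\emph{Step 3: Sudakov's inequality.} Let $0<\zeta\le s/8$, and draw $N=\lceil e^{\zeta nL}\rceil$ independent uniform tuples $\mathbf x^1,\dots,\mathbf x^N$ from $\mathcal O$. With probability at least $1/2$, all pairs satisfy \eqref{eq:far}. For any choice of the tuples, the expected maximum of $G$ over them is nonnegative. Averaging also over the tuples, Jensen's inequality and (G3) give
\begin{align*}
\E\log\frac1{|\mathcal O|}\sum_{\mathbf x\in\mathcal O}e^{\rho G(\mathbf x)}
&\ge\E\log\frac1N\sum_ie^{\rho G(\mathbf x^i)}
\ge\rho\,\E\max_iG(\mathbf x^i)-\log N\\
&\ge(c_1\rho\sqrt\zeta-\zeta)nL-1,
\end{align*}
where $c_1=c_1(s)>0$. Take $\zeta=c_s\rho^2$ with $c_s=\min\{c_1^2/4,s/8\}$. The last expression is then at least $c_s\rho^2nL-1$. Combining this with \eqref{eq:Osize} and \eqref{eq:tuple} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
Let $J_{\max}$ be the maximum of $J$ on the cube. We first claim that, for some constant $s>0$,
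\begin{equation}\label{eq:ground}
\E\F^*\ge\E J_{\max}+4sn.
\end{equation}
Flip each spin of a maximizer independently with probability $p$. The expected value of $J$ is a polynomial in $p$ of degree at most $r$, bounded by $C\Gamma$ on $[0,1]$. Its derivative is therefore also bounded by $C\Gamma$ there. Hence $\F^*\ge J_{\max}-Cp\Gamma+np\log(1/p)$, and a small constant $p$ gives \eqref{eq:ground}.

Let $L$ be large, and put $\eta=L^{-3}$ and $\eta'=5/\sqrt L$. For $\cN\subseteq\cN_\eta$, write
\[ \psi(\cN)=\E\max_{m\in\cN}[J(m)+\theta_{\eta,0}(m)], \]
with $\psi(\emptyset)=-\infty$. Lemma~\ref{lem:upper}, applied to $\cM_1$, and \eqref{eq:ground} give $\Psi(\eta)\ge\E J_{\max}+\frac72sn$. We show that the points $m$ to which Lemma~\ref{lem:boost} does not apply can be discarded.

\emph{Points of low entropy.} Let $\cN^0$ be the set of $m\in\cN_\eta$ with $\E H(\nu_m)<2sn$. Define
\[ \Xi_m=\max_{Q\in\cC_m(\eta)}\sum_{j=2}^r\E_QG_j^m. \]
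Since $\nu_m$ is independent of the $G_j^m$ with $j>k$, we have $\theta_{\eta,0}(m)\le\E\Xi_m+\E H(\nu_m)$. Lemma~\ref{lem:band}(b) gives $J(m)+\Xi_m\le J_{\max}+C\sqrt\eta\,\Gamma$. Also, \eqref{eq:unif} holds for $\Xi_m$, with the same proof. So $\psi(\cN^0)\le\E J_{\max}+3sn$ when $L$ is large.

\emph{Points where the next Taylor term is weak.} If $\beta_{k+1}>0$, then $\xi_{k+1}(m)\ge\beta_{k+1}^2$ for all $m$, and we set $\cN^1=\emptyset$.

Otherwise the model is pure and $\beta_r$ is large. Applying (G3) to exponentially many points of the cube with pairwise inner products in $[-n/2,n/2]$ shows that $\E J_{\max}\ge n$. In a pure model $J_j^0=0$ for $j<r$. So if $\|m\|^2\le q_0n$, then Lemma~\ref{lem:taylor}(c) gives
\[ J(m)+\theta_{\eta,0}(m)\le n\log2+C\sqrt{q_0}\,(\Gamma+n). \]
Let $\cN^1$ be the set of such $m\in\cN_\eta$. For a small constant $q_0$ we get $\psi(\cN^1)\le n\le\E J_{\max}$. Outside $\cN^1$ we have $\xi_{k+1}(m)\ge\beta_r^2q_0^r$.

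\emph{The remaining points.} Let $\cN^2=\cN_\eta\setminus(\cN^0\cup\cN^1)$. All three sets are deterministic. By (G1) and (G2), $\Psi(\eta)\le\max_i\psi(\cN^i)+C\sqrt n$. The bounds above force
\begin{equation}\label{eq:N2set}
\psi(\cN^2)\ge\Psi(\eta)-C\sqrt n.
\end{equation}
Fix $m\in\cN^2$, and condition on $f=\sum_{j=2}^kG_j^m$. This determines $\nu_m$ and does not affect the law of $G_{k+1}^m$. Since $\E H(\nu_m)\ge2sn$ and $H(\nu_m)\le n$, the event $H(\nu_m)\ge sn$ has probability at least $s$. On this event apply Lemma~\ref{lem:boost}, with the smaller of $s$ and our lower bound on $\xi_{k+1}(m)$ as its parameter. Off this event use $Q=\nu_m$. We obtain
\[ \theta_{\eta',\rho}(m)\ge\theta_{\eta,0}(m)+c\rho^2n-Cn/\sqrt L, \]
where $c$ and $C$ do not depend on $L$, $\rho$ or $m$.

For large $L$ we have $\log|\cN^2|\le n\log(4L^3)\le4n/\eta'$. Apply Lemma~\ref{lem:code} to $\cN^2$, with parameters $\eta'$ and $\rho=\sqrt\alpha/2$. For large $n$ the resulting size is at most $\alpha n^{k+1}$. By \eqref{eq:N2set}, and Lemma~\ref{lem:upper} applied to $\cM_k$,
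\[ nV_n(\alpha n^{k+1})\ge\psi(\cN^2)+\frac{c\alpha n}4-CL^{-1/4}n\ge\E\F_k+\frac{c\alpha n}4-CL^{-1/4}n. \]
Take $L$ large in terms of $\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:KL}]
Theorem~\ref{thm:plateau} gives $\E\F_{\cQ_n}\le\E\F_k+o(n)$ and $\E\F_k\le\E\F_{r-1}+o(n)$. Since $\beta_r>0$, Theorem~\ref{thm:jump} gives $\E\F\ge nV_n(n^r)\ge\E\F_{r-1}+cn$. By (G1), each of $\F$, $\F_k$ and $\F_{\cQ_n}$ has standard deviation $O(\sqrt n)$. Now use \eqref{eq:gibbs}.
\end{proof}

\section{The high-temperature regime}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
In this proof $C_r$ depends only on $r$. Put $F_k=\log2+\frac12\sum_{d\le k}\beta_d^2$.

\emph{Lower bound.} Let $J_{\le k}$ be the part of \eqref{eq:model} with $d\le k$, and let $Z_k$ be its partition function. Then $\log\E Z_k=nF_k$. Let $R$ be the average of $n$ independent uniform signs. If $\beta_1=0$ and $\xi(1)<1/2$, then
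\[ \frac{\E Z_k^2}{(\E Z_k)^2}\le\E_R\,e^{n\xi(1)R^2}\le(1-2\xi(1))^{-1/2}. \]
The Paley--Zygmund inequality and (G1) give $\E\log Z_k=nF_k+O(\sqrt n)$. In particular $\E\F=nF_r+O(\sqrt n)$. The Boltzmann distribution of $J_{\le k}$ is independent of $J-J_{\le k}$, and it lies in $\cM_k$ whenever $\Gamma\le n^{3/2}$. Treating the complementary event as in Lemma~\ref{lem:mrf}, we get $\E\F_k\ge nF_k-O(\sqrt n)$.

\emph{Upper bound.} Fix $m$, and let $q=\|m\|^2/n$. For $Q\in\cC_m(\eta)$, Lemma~\ref{lem:band}(a) gives $\E_Q\langle m,X-m\rangle\ge-\sqrt\eta\,n$. By \eqref{eq:gibbs},
\[ \Theta_{\eta,0}(m)\le\sqrt\eta\,n+\log\sum_{x\in\{\pm1\}^n}\exp\Big(\sum_{j=2}^kG_j^m(x)+\langle m,x-m\rangle\Big). \]
Take expectations, and use Jensen's inequality, \eqref{eq:cov} and $\log\cosh t\le t^2/2$. This gives
\[ \frac{\theta_{\eta,0}(m)}n\le\sqrt\eta+\log2+\frac12\sum_{j=2}^k\xi_j(m)-\frac q2\le\sqrt\eta+F_k+C_r\beta_*^2q-\frac q2. \]
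Since $\beta_1=0$, we also have $J(m)\le rq\Gamma$. Therefore
\[ \Psi(\eta)\le n(F_k+\sqrt\eta)+\E\big(r\Gamma+C_r\beta_*^2n-n/2\big)_+. \]
The proof of Lemma~\ref{lem:width} shows that $\E\Gamma\le C_r\beta_*n$ and that $\Gamma$ has variance $O(n)$. So the last term is $O(\sqrt n)$ if $\beta_*$ is small. Apply Lemma~\ref{lem:upper} to $\cM_k$, and let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\section{Ising models: proofs of Theorem~\ref{thm:anti} and Proposition~\ref{prop:ising}}

\begin{proof}[Proof of Theorem~\ref{thm:anti}]
Conditioning on a spin changes only the external fields, and taking a product adds only zero couplings. Both operations are continuous, the first wherever the conditioning event has positive probability. So the closure properties pass to $\mathcal A_n$. Every $Q\in\mathcal A_2$ satisfies $Q(++)Q(--)\le Q(+-)Q(-+)$, and this fails for an Ising model with $J_{12}>0$.

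Let $P$ be an Ising model. The sum $\sum_ix_i$ takes $n+1$ values, so some value $s$ has probability at least $1/(n+1)$. Put
\[ \lambda=\max_{i,j}|J_{ij}|,\qquad w(x)=\exp\Big(-\lambda\Big(\sum_ix_i-s\Big)^2\Big),\qquad Q(x)=\frac{P(x)w(x)}{\E_Pw}. \]
The couplings of $Q$ are $J_{ij}-\lambda\le0$, so $Q\in\mathcal A_n$. We have $w\le1$ everywhere, and $w=1$ when $\sum_ix_i=s$. Hence
\[ \KL(Q\|P)=\E_Q\log w-\log\E_Pw\le\log(n+1). \]

This proves the theorem when $\|J\|_F$ exceeds a small absolute constant. Otherwise use the uniform distribution $Q_0\in\mathcal A_n$. The moment generating function bound behind the Hanson--Wright inequality \cite[Section 6.2]{Vershynin} states that $\log\E_{Q_0}e^{x^TJx}\le C\|J\|_F^2$ whenever $J$ has zero diagonal and operator norm at most a small absolute constant. The left side equals $\KL(Q_0\|P)$.
\end{proof}

\begin{remark}\label{rem:gap}
The proof of \cite[Theorem 1.2]{JKM} applies the chain rule for KL divergence to many disjoint copies of one Ising model. The chain rule produces the law of one copy given the earlier copies, with the later copies summed out. To conclude that this law belongs to the family, one needs closure under marginalization as well. The argument is valid for topologically closed families with this extra property, and in particular for product distributions.
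\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:ising}]
We indicate the interaction matrix by a subscript. We use \cite[Theorem 1.1]{JKR}, which in our normalization implies that $\F_A-\F_A^*\le5n^{2/3}\|A\|_F^{2/3}$ for every Ising model $A$.

Let $\widehat Q$ be the best member of $\cQ$ for $J$, with ties broken in a fixed order, and put $\bar J=\E[J\mid\widehat Q]$. For a standard Gaussian vector $g$ and an event $\mathcal E$, Jensen's inequality applied to $e^{\langle v,g\rangle}$ with $v=\E[g\mid\mathcal E]$ gives the familiar bound $\|v\|^2\le2\log(1/\Pr(\mathcal E))$. Averaging over the values of $\widehat Q$, we get $\E\|\bar J\|_F^2\le4\sigma^2b\log2$.

Since $\F_J(Q)$ is affine in $J$,
\[ \E\F_{\cQ}=\E\F_{\bar J}(\widehat Q)\le\E\F_{\bar J}\le\E\F^*_{\bar J}+5(4n^2\sigma^2b\log2)^{1/3}. \]
Finally, $\F_J^*$ is convex in $J$, so $\E\F^*_{\bar J}\le\E\F^*_J$.
\end{proof}

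\begin{thebibliography}{99}

\bibitem{AGK} O.~Al-Ghattas, D.~Gamarnik and B.~T.~Kiani. Beyond light cones: state preparation complexity in quantum spin glasses. arXiv:2610.02166, 2026.

\bibitem{ACKK} E.~R.~Anschuetz, C.-F.~Chen, B.~T.~Kiani and R.~King. Strongly interacting fermions are non-trivial yet non-glassy. arXiv:2408.15699, 2024.

\bibitem{Augeri} F.~Augeri. A transportation approach to the mean-field approximation. \emph{Probab. Theory Related Fields}, 2021.

\bibitem{BM} A.~Basak and S.~Mukherjee. Universality of the mean-field for the Potts model. \emph{Probab. Theory Related Fields}, 2017.

\bibitem{BWV} M.~Biroli, M.~Welling and V.~Vitelli. Discovering and decoding latent mean-field structure with variational autoencoders. arXiv:2606.08694, 2026.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CPS} W.-K.~Chen, D.~Panchenko and E.~Subag. The generalized TAP free energy. arXiv:1812.05066, 2018.

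\bibitem{CT} T.~M.~Cover and J.~A.~Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{EM} A.~El Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory}, 2022.

\bibitem{Eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 2020.

\bibitem{JJ} T.~S.~Jaakkola and M.~I.~Jordan. Improving the mean field approximation via the use of mixture distributions. In \emph{Learning in Graphical Models}, 1998.

\bibitem{JKM} V.~Jain, F.~Koehler and E.~Mossel. The mean-field approximation: information inequalities, algorithms, and complexity. arXiv:1802.06126, 2018.

\bibitem{JKR} V.~Jain, F.~Koehler and A.~Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In \emph{STOC}, 2019. arXiv:1808.07226.

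\bibitem{LBRL} Y.~Lu, S.~Bharadwaj, D.~Rathore and D.~Luo. Information-theoretic scaling laws of neural quantum states. arXiv:2603.23468, 2026.

\bibitem{Montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications}, 2008.

\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem{Subag} E.~Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576, 2018.

\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{WWZ} D.~Wu, L.~Wang and P.~Zhang. Solving statistical mechanics using variational autoregressive networks. \emph{Phys. Rev. Lett.}, 2019.

\end{thebibliography}
\end{document}
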